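\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\bar F}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Gini Law for Iterative Tank Filling\\ with an Uncertain Service Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Iterative Tank Filling (ITF) scheme of Luo and Tham rewards the contributors to a participatory sensing system with service quota. Its demand game has a welfare-optimal equilibrium when users know the total quota. We ask what happens when they must declare their demands first, and find that the answer is governed by the Gini coefficient $\Gamma$ of the total quota. Under any scheme, the fill rate (the expected fraction of a demand that is granted, averaged over units of supply) is at most $1-\Gamma$. For risk-neutral users with known contributions, costs and quality of service (QoS), and for any bounded quota distribution, every pure or mixed Nash equilibrium of ITF has fill rate at least $1-(1+\kappa)\Gamma-O_\kappa(\sqrt\eta)$. Here $\kappa$ is the largest ratio of QoS to cost, and $\eta$ is the largest share in the original equilibrium. Both the factor $1+\kappa$ and the order $\sqrt\eta$ are best possible. With equal costs and a fixed quota distribution, in the limit $\eta\to0$, each user is guaranteed his original share in expectation, and the normalized welfare loss lies between $\Gamma$ and $(1+\kappa)\Gamma$. When $\kappa$ and $\eta$ both vanish, selfish users match the fill rate of the best central plan, and we determine the distribution of their demands.
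\end{abstract}

\section{Introduction}

Participatory sensing collects data from the phones of ordinary users, and so depends on giving those users a reason to take part. Luo and Tham \cite{lt} proposed to pay them in the service that is built from their data. Each user declares a demand, and the provider divides a total service quota by a welfare-maximizing rule called Iterative Tank Filling (ITF).

ITF has an unusual feature: a larger demand raises the cap on a user's quota but lowers his priority. The two effects balance at a unique Nash equilibrium (NE), in which all demands are met, no quota is left over, and social welfare is maximal \cite{lt}. To play this equilibrium, users must be told the total quota. However, the same model lets the quota vary and be fixed only at the end of a time slot, whereas demands are declared during the slot.

This leads to two questions. How much is lost when demands must be declared before the quota is known? How much of that loss is due to selfish behavior? We answer both for users who maximize their expected quota, with known contributions, costs and quality of service (QoS), and with an arbitrary bounded distribution of the total quota. Three numbers matter: the Gini coefficient $\Gamma$ of that distribution, the largest ratio $\kappa$ of QoS to cost, and the largest share $\eta$ in the equilibrium of \cite{lt}. For $N$ identical users, $\eta=1/N$. In the micro-level experiment of \cite{lt}, $\kappa\approx0.1$.

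We first study the fill rate $R$, the expected fraction of a demand that is granted, averaged over units of supply. No scheme has $R>1-\Gamma$, even if a planner dictates the demands. Every equilibrium of ITF, pure or mixed, satisfies
\[
\Gamma\le 1-R\le(1+\kappa)\bigl(\Gamma+22\sqrt\eta+2(1+\kappa)^2\eta\bigr).
\]
Thus, when all shares are small, uncertainty costs $\Gamma$ and selfishness multiplies this cost by at most $1+\kappa$. The error does not depend on the distribution, and neither the factor $1+\kappa$ nor the order $\sqrt\eta$ can be improved.

We then bound individual shares and social welfare, with a further error that depends logarithmically on the ratio of maximum to mean quota. For small $\kappa$ and $\eta$, we also determine the distribution of the equilibrium demands. For example, identical users who face a quota distributed uniformly between zero and its maximum spread their demands along a power law. Finally, we prove a weaker fill rate bound for the case where the QoS is random too.

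\section{Related Work}

ITF and its equilibrium for a known quota are due to Luo and Tham \cite{lt}; see also the journal version \cite{tl}. The uncertainty treated in \cite{lt} concerns a user's future consumption. It is handled by chance constraints, separately from the game. We place the uncertainty in the supply and let users respond to it.

Brams and Taylor \cite{bt} studied the division of a known amount when low bidders are paid first. ITF approaches a weighted version of such a rule as $\kappa\to0$. Recently, Lee \cite{lee} analyzed a smallest-request-first game with known capacity and private demands, within a class of strategies for two players and through mean-field and Gaussian approximations for many. Rapoport and Suleiman \cite{rs} considered requests for a resource of random size, where an excessive total leaves everyone with nothing. In contrast, our bounds concern priority rationing of a random supply, and hold for every equilibrium of the finite game.

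Two ideas that we use come from the theory of pricing. Cutting a random supply into layers of decreasing reliability is the basis of priority service \cite{cw}. In the models of Prescott \cite{prescott} and Dana \cite{dana}, sellers facing random demand post dispersed prices, because a higher price is offset by a lower probability of sale. Our demands disperse for the same reason. To our knowledge, the Gini bounds for a demand game have not appeared before. The main obstacle to proving them is that mixed strategies add noise of their own. General results on large games \cite{kalai} control such noise through uniform continuity of payoffs, which is not available uniformly over our games. We control it through the equilibrium conditions instead.

Fill rates are also the objective in fair sequential rationing \cite{mnr}, including its recent strategic version \cite{ssi}. There the supply is known, and the uncertainty concerns demands that have yet to arrive.

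\section{System Model}

There are $N\ge2$ users. User $i$ has contribution level $\psi_i>0$ and cost $c_i>0$, and the QoS is $\Psi>0$. These are known constants, except in Section~\ref{sec:qos}. Put
\[
\kappa_i=\frac{\Psi}{c_i},\quad w_i=\frac{\kappa_i\psi_i}{1+\kappa_i},\quad
W=\sum_iw_i,\quad \bar w=\max_iw_i,\quad \kappa=\max_i\kappa_i,\quad \eta=\frac{\bar w}{W}\ge\frac1N .
\]
Given demands $Q_i$ and a total quota $T$, ITF grants the quotas $q_i\in[0,Q_i]$ with $\sum_iq_i\le T$ that maximize the social welfare
\[
S=\sum_i\psi_i\ln(1+\kappa_iq_i/Q_i).
\]
For known $T$, the equilibrium of \cite{lt} is $Q_i^*=w_iT/W$, with welfare $S^{\max}=\sum_i\psi_i\ln(1+\kappa_i)$.

Following \cite{lt}, we represent user $i$ by a tank of bottom area $\psi_i$, with ice up to height $Q_i/(\kappa_i\psi_i)$ and a lid at height $Q_i/w_i$. The lid is thus $1+\kappa_i$ times as high as the ice. At water level $y$ the tank holds
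\[
d_i(y)=\min\{Q_i,(\psi_iy-Q_i/\kappa_i)^+\}\le w_iy .
\]
Write $D=\sum_id_i$, $D_{-i}=D-d_i$ and $Z=\sum_iQ_i$. A volume $t$ reaches the level $L(t)=\inf\{y\ge0:D(y)\ge t\}$, which is infinite if $t>Z$. ITF grants $q_i=d_i(L(T))$. Equivalently,
\begin{equation}\label{eq:q}
q_i=\operatorname{length}\Bigl\{s\in[0,Q_i]:\ s+D_{-i}\Bigl(\frac{s+Q_i/\kappa_i}{\psi_i}\Bigr)<T\Bigr\}.
\end{equation}
In particular, if tank $i$ has ice height $y_-$ and lid height $y_+$, then
\begin{equation}\label{eq:sand}
\min\{Q_i,(T-D_{-i}(y_+))^+\}\le q_i\le\min\{Q_i,(T-D_{-i}(y_-))^+\}.
\end{equation}

Now let $T\in[0,Q_{\max}]$ be random, with mean $\mu>0$ and tail $\F(t)=\Pr(T>t)$. Atoms are allowed. With $T'$ an independent copy, the Gini coefficient is $\Gamma=\E|T-T'|/(2\mu)$. We use the standard identities
\[
\mu\Gamma=\int_0^\infty\F(1-\F)\,dt,\qquad \mu(1-\Gamma)=\int_0^\infty\F^2\,dt=\E\min\{T,T'\}.
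\]
We also write
\[
g(t,m)=\E\min\{m,(T-t)^+\}=\int_t^{t+m}\F .
\]
This function is nonincreasing in $t$, and nondecreasing and concave in $m$. Hence $g(t,\lambda m)\ge\lambda g(t,m)$ for $0\le\lambda\le1$.

Users know the distribution of $T$. They choose demands $Q_i\ge0$, possibly at random, independently of each other and of $T$. The payoff of user $i$ is $v_i=\E q_i$. This is the risk-neutral extension of the equilibrium analysis in \cite{lt}, which compares a user's strategies by the quota they obtain.

\begin{prop}\label{prop:exist}
An NE exists, and a symmetric one exists if the users are identical. In any NE, every demand in the support of user $i$ earns $v_i$, and $Q_i\ge v_i>0$ almost surely.
\end{prop}
\begin{IEEEproof}
The expression compared with $T$ in \eqref{eq:q} is continuous in the demands and strictly increasing in $s$. Payoffs are therefore continuous by dominated convergence. By \eqref{eq:q}, a demand above $Q_{\max}$ is never better than $Q_{\max}$. Glicksberg's fixed point theorem \cite{gl} gives a mixed NE for continuous payoffs on compact intervals, and a symmetric one in a symmetric game. Continuity also gives the claim about the support. Finally, the demand $w_iy$ earns at least $g(Wy,w_iy)$ by \eqref{eq:sand}, which is positive for small $y>0$.
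\end{IEEEproof}

\section{Fill Rate under Central Planning}

We begin without incentives. A \emph{scheme} is any choice of positive demands independent of $T$, together with quotas $q_i\in[0,Q_i]$ satisfying $\sum_iq_i\le T$. Both may be random. Define the \emph{reliability} of a demand and the \emph{fill rate} of the scheme by
\[
\rho_i=\frac{\E[q_i\mid Q_i]}{Q_i},\qquad
R=\frac1\mu\sum_i\E[q_i\rho_i]=\frac1\mu\sum_i\E[Q_i\rho_i^2].
\]
Each unit of supply is scored by the reliability of the demand it serves, and an unassigned unit scores zero. Consequently $R$ cannot be inflated by declaring negligible demands. For known $T$, the equilibrium of \cite{lt} has $R=1$.

\begin{thm}\label{thm:plan}
Every scheme has $R\le1-\Gamma$. For any positive shares $b_i$ with sum one, some scheme has $\E q_i=b_i\mu$ for all $i$ and $R\ge1-\Gamma-\max_ib_i$.
\end{thm}
\begin{IEEEproof}
Given the demand vector $\vec Q$, draw a conditionally independent copy $(T',\vec q\,')$ of $(T,\vec q)$. Then $T$ and $T'$ are independent, and $\sum_iq_iq_i'/Q_i\le\min\{T,T'\}$. By Jensen's inequality,
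\[
\mu R\le\sum_i\E\frac{\E[q_i\mid\vec Q]^2}{Q_i}=\E\sum_i\frac{q_iq_i'}{Q_i}\le\mu(1-\Gamma).
\]
For the second claim, choose $0=s_0<\dots<s_N$ with $\int_{s_{i-1}}^{s_i}\F=b_i\mu$. Set $Q_i=s_i-s_{i-1}$ and $q_i=\min\{Q_i,(T-s_{i-1})^+\}$. Then $R\ge\sum_ib_i\F(s_i)$ and $1-\Gamma\le\sum_ib_i\F(s_{i-1})$. These sums differ by at most $\max_ib_i$.
\end{IEEEproof}

One might instead substitute a forecast $Z$ for $T$ in the formula for $Q_i^*$. With equal costs, all users then receive the same fraction of their demands, and $\mu R=g(0,Z)^2/Z$. This can be an arbitrarily small fraction of the optimum. If $Q_{\max}>1$ and $\F(t)=\min\{1,t^{-1/2}\}$ on $[0,Q_{\max})$, every forecast gives $\mu R\le4$, whereas $\mu(1-\Gamma)=1+\ln Q_{\max}$.

\section{Incentive with an Uncertain Quota}

The planner of Theorem~\ref{thm:plan} knows $\F$ and assigns each user a layer. ITF does neither. We show that, when $\kappa$ and $\eta$ are small, its users nevertheless arrange themselves almost as well.

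Fix an NE, so that $\rho_i=v_i/Q_i$. Tank $i$ holds a fraction $r\in[0,1)$ of its demand when the level is $y_i(r)$ and the total volume poured is $t_i(r)$, where
\[
y_i(r)=Q_i(r+1/\kappa_i)/\psi_i,\qquad t_i(r)=rQ_i+D_{-i}(y_i(r)).
\]
Define
\[
A_i(r)=\F(t_i(r)),\qquad H_i(r)=\E[A_i(r)\mid Q_i]=\Pr(q_i>rQ_i\mid Q_i).
\]
Then $H_i$ is nonincreasing and $\int_0^1H_i=\rho_i$. For a family of random functions $X_i(r)$, write
\[
\av X=\sum_i\E\Bigl[Q_i\int_0^1X_i(r)\,dr\Bigr].
\]
The substitution $y=y_i(r)$ turns $Q_i\,dr$ into $d_i'(y)\,dy$. Summing over $i$ and substituting $t=D(y)$ gives, for measurable $\varphi\ge0$,
\begin{equation}\label{eq:cov}
\sum_iQ_i\int_0^1\varphi(t_i(r),y_i(r))\,dr=\int_0^Z\varphi(t,L(t))\,dt .
\end{equation}

\subsection{Fill Rate in Equilibrium}

We first derive necessary conditions for an NE. The first lemma uses large deviations from it, and the second uses small ones.

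\begin{lem}\label{lem:global}
In every NE:
(a) the unassigned quota $\omega=\E(T-Z)^+=\mu-\sum_iv_i$ is at most $\mu/(N+1)\le\eta\mu$;
(b) $\E\,g(D(y),\bar wy)\le\eta\mu$ for all $y>0$;
(c) $v_i\le(1+\kappa)\eta\mu$ for all $i$.
\end{lem}
\begin{IEEEproof}
(a) By \eqref{eq:sand}, a user who switches to the demand $Q_{\max}$ receives at least $(T-Z)^+$. Hence $v_i\ge\omega$ for all $i$.

(b) Some user $k$ has $v_k\le w_k\mu/W$. The demand $w_ky$ puts his lid at height $y$, so
\[
v_k\ge\E\,g(D(y),w_ky)\ge(w_k/\bar w)\,\E\,g(D(y),\bar wy).
\]

(c) Let $Q$ be the smallest demand in the support of user $i$, and let $y$ be its ice height. Then $d_i(y)=0$ almost surely, and $Q\le(1+\kappa)\bar wy$. By \eqref{eq:sand} and (b), $v_i\le\E\,g(D(y),Q)\le(1+\kappa)\eta\mu$.
\end{IEEEproof}

\begin{lem}\label{lem:local}
Let $f_i=\Pr(q_i=Q_i\mid Q_i)$. In every NE there are functions $m_i\ge0$ of $Q_i$, with $\sum_i\E m_i\le1$, such that almost surely
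\[
f_i\le H_i(r)\le H_i(0)\le(1+\kappa_i)f_i+m_i\qquad(0\le r<1).
\]
\end{lem}
\begin{IEEEproof}
Only the last inequality needs proof. Let $P=\{j:0<q_j<Q_j\}$ be the set of partly filled tanks, and let $\psi_P=\sum_{j\in P}\psi_j$. Put $\sigma_i=\psi_i/\psi_P$ for $i\in P$ and $\sigma_i=0$ otherwise. Then $m_i=\E[\sigma_i\mid Q_i]$ satisfies $\sum_i\E m_i\le1$.

Let user $i$ lower a demand $Q_i$ in his support by $\delta$. By \eqref{eq:q}, his new quota is at least $\min\{q_i,Q_i-\delta\}$. So he loses at most $\delta$, and loses nothing if $q_i=0$.

Suppose $i\in P$. His ice volume falls by $\delta/\kappa_i$. Consider the level $L(T)-\delta/(\kappa_i\psi_P)$ after the change. For small $\delta$, the tanks of $P$ together hold the same volume there as they did originally, and the other tanks hold no more. Tank $i$ holds $q_i+\delta(1-\sigma_i)/\kappa_i$, so his new quota is at least this large.

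The change is not profitable. Dividing the gain by $\delta$ and applying Fatou's lemma gives
\[
0\ge-f_i+\bigl(\Pr(i\in P\mid Q_i)-m_i\bigr)/\kappa_i .
\]
Since $H_i(0)=f_i+\Pr(i\in P\mid Q_i)$, the claim follows.
\end{IEEEproof}

Next we bound the noise due to mixed strategies. Let $D^\circ$ be built from an independent copy of all the demands. Put
\[
A_i^\circ(r)=\F\bigl(rQ_i+D^\circ_{-i}(y_i(r))\bigr),\qquad
\Delta=\av{A\,(A-A^\circ)^+}/\mu .
\]

\begin{lem}\label{lem:noise}
In every NE, $\Delta\le22\sqrt\eta$, and $\Delta=0$ if the NE is pure. Moreover,
\begin{equation}\label{eq:noise}
\av{A^2}\le\av{H^2}+\mu\Delta,\qquad \av{A\,|A-H|}\le2\mu\Delta .
\end{equation}
\end{lem}
\begin{IEEEproof}
Given $Q_i$, the variables $A=A_i(r)$ and $A^\circ=A_i^\circ(r)$ are independent and identically distributed with mean $H=H_i(r)$. Conditionally, therefore,
\begin{gather*}
\E A^2-H^2=\E[A(A-A^\circ)]\le\E[A(A-A^\circ)^+],\\
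\E[A|A-H|]\le\E[A|A-A^\circ|]\le2\,\E[A(A-A^\circ)^+].
\end{gather*}
The last step uses $A(A^\circ-A)^+\le A^\circ(A^\circ-A)^+$ and symmetry. This proves \eqref{eq:noise}. In a pure NE, $A=A^\circ$.

For $0\le t<s$, let
\[
p(t,s)=\Pr\bigl(\bar wL(t)+D^\circ(L(t))\ge s\bigr).
\]
Since $rQ_i=d_i(y_i(r))\le\bar wy_i(r)$, identity \eqref{eq:cov} gives
\begin{equation}\label{eq:Dp}
\mu\Delta\le\E\int_0^T\F(t)\,p(t,T)\,dt .
\end{equation}
Fix $t<s$, and put $\delta=g(t,s-t)/\mu$ and $z=\delta/\sqrt\eta$. The average of $\F$ over $[t,s]$ is at most its average over $[0,s]$, so $\delta\le(s-t)/s$. We claim that
\begin{equation}\label{eq:p}
p(t,s)\le(1+36\ln z)/z^2\qquad\text{if }z\ge9 .
\end{equation}

Set $a=(s-t)/3$, $\lambda=\delta/(36\ln z)$ and $M=\lambda(s-t)\le a$. Let $y$ be the largest number in $[0,M/\bar w]$ with $\E D(y)\le t+a$. The variable $D(y)$ is a sum of independent terms in $[0,M]$, so its variance $V$ is at most $M(t+a)$. By Bernstein's inequality, a deviation from its mean by at least $a$ in a given direction has probability at most
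\[
\exp\Bigl(-\frac{a^2}{2V+2Ma/3}\Bigr)\le\exp\Bigl(-\frac{a^2}{2Ms}\Bigr)\le\exp\Bigl(-\frac{\delta}{18\lambda}\Bigr)=z^{-2}.
\]
If $D(y)\ge t$, then $L(t)\le y$. Hence
\[
p(t,s)\le\Pr(D(y)<t)+\Pr(D^\circ(y)\ge s-M).
\]
The second term is at most $z^{-2}$, because $s-M\ge t+2a$. For the first term there are two cases.
\begin{enumerate}
\item If $y<M/\bar w$, then $\E D(y)=t+a$ by continuity, and the term is at most $z^{-2}$.
\item If $y=M/\bar w$, then $D(y)<t$ implies $g(D(y),\bar wy)\ge g(t,M)\ge\lambda\delta\mu$. By Lemma~\ref{lem:global}(b), the term is at most $\eta/(\lambda\delta)=36\ln z/z^2$.
\end{enumerate}
This proves \eqref{eq:p}. For fixed $s$ we have $\F(t)\,dt=-\mu\sqrt\eta\,dz$. Thus \eqref{eq:Dp} yields
\[
\frac{\Delta}{\sqrt\eta}\le9+\int_9^\infty\frac{1+36\ln z}{z^2}\,dz=9+\frac{37+36\ln9}{9}<22 .
\]
\end{IEEEproof}

From now on, let
\[
\varepsilon=22\sqrt\eta+2(1+\kappa)^2\eta .
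\]
For a pure NE, the first term can be dropped wherever $\varepsilon$ appears.

\begin{thm}\label{thm:main}
For every distribution of $T$ on $[0,Q_{\max}]$ with positive mean, every NE of ITF satisfies
\[
\Gamma\le1-R\le(1+\kappa)(\Gamma+\varepsilon).
\]
\end{thm}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:plan}. For the upper bound, define
\[
\Lambda_i=\int_0^1\frac{1-H_i(r)}{1+\kappa_ir}\,dr\ge\frac{1-\rho_i}{1+\kappa}.
\]
Fix $i$ and $Q_i$. By monotonicity and Lemma~\ref{lem:local},
\[
\rho_i\le rH_i(0)+(1-r)H_i(r)\le(1+\kappa_ir)H_i(r)+m_i .
\]
So the function $h(r)=H_i(r)/\rho_i-1/(1+\kappa_ir)$ satisfies $h\ge-\min\{1,m_i/\rho_i\}$. Also $\int_0^1h\ge0$, and $H_i(0)-\rho_i\le\kappa\rho_i+m_i$ because $f_i\le\rho_i$. Therefore
\begin{align*}
\int_0^1(1-H_i)h&=(1-H_i(0))\int_0^1h+\int_0^1(H_i(0)-H_i)h\\
&\ge-\min\{1,m_i/\rho_i\}(\kappa\rho_i+m_i)\ge-(1+\kappa)m_i .
\end{align*}
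Multiplying by $v_i=Q_i\rho_i$ gives
\[
v_i\Lambda_i\le Q_i\int_0^1H_i(1-H_i)+(1+\kappa)v_im_i .
\]
By $\av H=\av A$, \eqref{eq:noise} and \eqref{eq:cov},
\[
\av{H(1-H)}\le\av{A(1-A)}+\mu\Delta\le\mu(\Gamma+\Delta).
\]
Taking expectations, summing over $i$ and using Lemma~\ref{lem:global}(c), we obtain
\begin{equation}\label{eq:key}
\frac1\mu\sum_iv_i\,\E\Lambda_i\le\Gamma+\Delta+(1+\kappa)^2\eta .
\end{equation}
Finally, $\mu(1-R)=\omega+\sum_iv_i\E(1-\rho_i)$. The result follows from \eqref{eq:key} and Lemmas~\ref{lem:global}(a) and~\ref{lem:noise}.
\end{IEEEproof}

\subsection{Fairness and Social Welfare}

The incentive to contribute comes from the shares $w_i/W$. We next bound how far uncertainty can reduce them. Let
\[
\zeta=2\eta\Bigl(1+\ln\frac{Q_{\max}}{\eta\mu}\Bigr)^2 .
\]

\begin{thm}\label{thm:share}
In every NE, every user $j$ receives
\[
v_j\ge(1-\zeta)\,\frac{1+\kappa_j}{1+\kappa}\cdot\frac{w_j}{W}\,\mu .
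\]
\end{thm}
\begin{IEEEproof}
Let user $j$ imitate any user $i$, possibly himself, as follows. He draws an independent copy $Q_i^\circ$ of $Q_i$ and declares $\alpha Q_i^\circ$, where
\[
\alpha=\frac{(1+\kappa_j)w_j}{(1+\kappa)w_i}.
\]
His ice and his lid are then no higher than those of tank $i$ with demand $Q_i^\circ$. He therefore reaches each fraction $r$ of his demand at a level of at most $y=Q_i^\circ(r+1/\kappa_i)/\psi_i$. The volume poured by then is at most $2\bar wy+D_{-i}(y)$. Replacing $Q_i$ by $Q_i^\circ$ leaves the law of $\vec Q$ unchanged, and the imitation is not profitable. Hence
\begin{equation}\label{eq:imit}
v_j\ge\alpha\,\E\Bigl[Q_i\int_0^1\F\bigl(t_i(r)+2\bar wy_i(r)\bigr)dr\Bigr]=\alpha(v_i-e_i),
\end{equation}
where the equality defines $e_i\ge0$. It suffices to prove
\begin{equation}\label{eq:e}
\omega+\sum_ie_i\le\zeta\mu,
\end{equation}
since we may then divide \eqref{eq:imit} by $\alpha$ and sum over $i$.

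By \eqref{eq:cov}, and since $L(t)=\infty$ for $t>Z$,
\[
\omega+\sum_ie_i=\E\int_0^\infty\bigl[\F(t)-\F(t+2\bar wL(t))\bigr]dt=\E\int_0^T\one\{2\bar wL(t)\ge T-t\}\,dt .
\]
Put $U(s)=\Pr(T\ge s)$. Fix $t<s$ with $U(s)>0$, and let $0<y<(s-t)/(2\bar w)$. The event $2\bar wL(t)\ge s-t$ implies $D(y)<t$, and hence $g(D(y),\bar wy)\ge\bar wyU(s)$. Applying Lemma~\ref{lem:global}(b) and letting $y$ increase, we see that its probability is at most $2\eta\mu/((s-t)U(s))$.

For any distribution, $\Pr(U(T)\le u)\le u$. With $\xi=\eta\mu/Q_{\max}\le1$ and $\ell=\ln(1/\xi)$, the left side of \eqref{eq:e} is therefore at most
\[
2Q_{\max}\int_0^1\!\!\int_0^1\min\Bigl\{1,\frac{\xi}{\tau u}\Bigr\}d\tau\,du=2\eta\mu\Bigl(1+\ell+\frac{\ell^2}2\Bigr)\le\zeta\mu .
\]
\end{IEEEproof}

We can now bound the objective of \cite{lt}. The loss is normalized by $W$, which satisfies $W\le S^{\max}\le(1+\kappa)W$.

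\begin{thm}\label{thm:welfare}
Let $\gamma=(1+\kappa)/(1+\min_j\kappa_j)$, so that $\gamma=1$ for equal costs. Every NE satisfies
\[
\frac{\Gamma-\zeta}{\gamma}\le\frac{S^{\max}-\E S}{W}\le(1+\kappa)(\Gamma+\varepsilon+\zeta).
\]
\end{thm}
\begin{IEEEproof}
We have $\E[\ln(1+\kappa_iq_i/Q_i)\mid Q_i]=\int_0^1\kappa_iH_i(r)/(1+\kappa_ir)\,dr$. Thus
\[
S^{\max}-\E S=\sum_i(1+\kappa_i)w_i\,\E\Lambda_i .
\]
Write this quantity as $(1+\kappa)Wx$, where $0\le x\le1$. Theorem~\ref{thm:share} and \eqref{eq:key} give $(1-\zeta)x\le\Gamma+\varepsilon$, which implies the upper bound.

For the lower bound, the tangent to $\psi_i\ln(1+\kappa_ir)$ at $r=1$ has slope $w_i$. By concavity, $S^{\max}-\E S\ge\sum_iw_i\E(1-\rho_i)$. Apply \eqref{eq:imit} to a user $j$ with $v_j\le w_j\mu/W$ to get $v_i-e_i\le\gamma w_i\mu/W$. By \eqref{eq:e} and Theorem~\ref{thm:plan},
\[
\gamma\sum_i\frac{w_i}{W}\E(1-\rho_i)\ge\sum_i\frac{v_i-e_i}{\mu}\E(1-\rho_i)\ge1-\zeta-R\ge\Gamma-\zeta .
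\]
\end{IEEEproof}

A provider that cares about fill rate and shares can also treat $\kappa$ as a design parameter.

\begin{coro}\label{cor:design}
Given positive shares $b_i$ with sum one, let $\eta=\max_ib_i$ and run ITF with $\psi_i=b_i$ and $\kappa_i=\eta$. Then every NE has $v_i\ge(1-\zeta)b_i\mu$ for all $i$, and its fill rate is within $61\sqrt\eta$ of the best achievable by any scheme.
\end{coro}
\begin{IEEEproof}
Apply Theorems~\ref{thm:plan}--\ref{thm:share}, noting that $(1+\eta)(\Gamma+\varepsilon)\le\Gamma+44\sqrt\eta+17\eta$.
\end{IEEEproof}
The provider needs no knowledge of the distribution of $T$ to run this rule.

\subsection{Equilibrium Service Demands}

The formula for $Q_i^*$ is replaced by a distribution. Let $Y$ have density $\F/\mu$. The next theorem shows that, for small $\kappa$ and $\eta$, a user sampled in proportion to his share inflates his expected quota by a factor $Q_i/v_i$ that is distributed approximately as $1/\F(Y)$.

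\begin{thm}\label{thm:law}
For every NE and every $1$-Lipschitz function $\phi:[0,1]\to[0,1]$,
\[
\Bigl|\sum_i\frac{v_i}{\mu}\,\E\,\phi\Bigl(\frac{v_i}{Q_i}\Bigr)-\E\,\phi(\F(Y))\Bigr|\le\kappa+2\varepsilon .
\]
\end{thm}
\begin{IEEEproof}
The sum equals $\av{A\phi(\rho)}/\mu$. By \eqref{eq:cov}, $\E\phi(\F(Y))$ is within $\omega/\mu\le\eta$ of $\av{A\phi(A)}/\mu$. Lemma~\ref{lem:local} gives $|H_i-\rho_i|\le\kappa+m_i$. Hence, by \eqref{eq:noise} and Lemma~\ref{lem:global}(c),
\[
\av{A|A-\rho|}\le\av{A|A-H|}+\sum_iv_i(\kappa+\E m_i)\le\mu\bigl(2\Delta+\kappa+(1+\kappa)\eta\bigr).
\]
Adding the two errors proves the claim.
\end{IEEEproof}

\subsection{Uncertainty in the Quality of Service}\label{sec:qos}

Luo and Tham suggest tying the total quota to the QoS. Then $\Psi$ is unknown too, and the shape of the tanks changes with $T$. The following weaker bound covers this case.

\begin{thm}\label{thm:qos}
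Let $(T,\Psi)$ have any joint distribution on $[0,Q_{\max}]\times[\Psi_0,\Psi_1]$, with $\mu>0$ and $\Psi_0>0$, and let demands be declared before either is known. Put $\kappa=\Psi_1/\min_ic_i$, and compute $\eta$ at $\Psi_0$. Then an NE exists, and every NE satisfies
\[
\frac{1-\Gamma}{(1+\kappa)^2}-\varepsilon\le R\le1-\Gamma .
\]
\end{thm}
\begin{IEEEproof}
We compare the actual allocation with a reference run of ITF that uses the same demands, the same $T$, and QoS $\Psi_0$. The symbols $\kappa_i,w_i,D,A,H,\Delta$ refer to the reference run, and $q_i,v_i,\rho_i,m_i,R$ to the actual one. Multiply all actual heights by $\Psi/\Psi_0$. The actual tank $j$ then holds
\[
\tilde d_j(y)=\min\{Q_j,(\Psi_0/\Psi)(\psi_jy-Q_j/\kappa_j)^+\}.
\]
Its ice height equals that of the reference tank, and its lid is at most $1+\kappa$ times as high. Thus
\begin{equation}\label{eq:comp}
d_j(y/(1+\kappa))\le\tilde d_j(y)\le d_j(y).
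\end{equation}
The demand $\kappa_i\psi_iy/(1+\kappa)$ has its actual lid at height at most $y$. In any NE, therefore,
\begin{equation}\label{eq:dev}
\E\,g(D_{-i}(y),\kappa_i\psi_iy)\le(1+\kappa)v_i .
\end{equation}
In particular $v_i>0$. The rest of Proposition~\ref{prop:exist} and Lemma~\ref{lem:global}(a) hold with the same proofs, and Theorem~\ref{thm:plan} gives the upper bound. We need four more facts.
\begin{enumerate}
\item Since $\kappa_i\psi_i\ge w_i$, \eqref{eq:dev} gives Lemma~\ref{lem:global}(b) with $(1+\kappa)\eta$ in place of $\eta$. That was the only equilibrium condition used in Lemma~\ref{lem:noise}. So \eqref{eq:noise} holds with $\Delta\le22\sqrt{(1+\kappa)\eta}$.
\item Taking $y$ in \eqref{eq:dev} to be the ice height of $Q_i$ and using \eqref{eq:sand} gives $Q_i\int_0^1H_i\le(1+\kappa)v_i$.
\item Take $Q$ and $y$ as in the proof of Lemma~\ref{lem:global}(c), and let $y'=y/(1+\kappa)$. Then $Q\le(1+\kappa)^2\bar wy'$. By \eqref{eq:comp} and the first fact, $v_i\le\E\,g(D(y'),Q)\le(1+\kappa)^3\eta\mu$.
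\item By \eqref{eq:comp}, a positive reference quota implies $q_i>0$. The proof of Lemma~\ref{lem:local} applies to the actual run with $\kappa$ in place of $\kappa_i$, since $\Psi/c_i\le\kappa$. Hence $H_i(r)\le\Pr(q_i>0\mid Q_i)\le(1+\kappa)\rho_i+m_i$.
\end{enumerate}
The last three facts give $\av{H^2}\le(1+\kappa)^2\mu R+(1+\kappa)^4\eta\mu$. By \eqref{eq:cov} and \eqref{eq:noise},
\[
\mu(1-\Gamma)\le\omega+\av{A^2}\le\eta\mu+\mu\Delta+\av{H^2}.
\]
Dividing by $(1+\kappa)^2\mu$ completes the proof.
\end{IEEEproof}

\section{Performance Evaluation}

We now test the bounds on instances that can be analyzed directly. Throughout this section, the users are identical and $\Psi$ is known.

\subsection{Macro-level Performance}

\begin{prop}
For every $\kappa>0$, the coefficients $1$ and $1+\kappa$ of $\Gamma$ in Theorem~\ref{thm:main}, and in the equal-cost case of Theorem~\ref{thm:welfare}, are best possible as $N\to\infty$. This holds even for pure NE.
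\end{prop}
\begin{IEEEproof}
Fix $\beta\in(0,1)$ and $\pi\in[1/(1+\kappa),1)$. Let $T=N$ with probability $\pi$ and $T=\beta N$ otherwise, and let every user declare $1$. By \eqref{eq:q}, a higher demand gains nothing in either state. Lowering the demand by $\delta$ loses $\delta$ in the high state and gains at most $\delta/\kappa$ in the low state. Since $\pi\ge(1-\pi)/\kappa$, this profile is an NE. It has
\[
1-R=(1-\pi)(1-\beta),\qquad
\Gamma=\frac{\pi(1-\pi)(1-\beta)}{\pi+(1-\pi)\beta},\qquad
\frac{S^{\max}-\E S}{W}=(1-\pi)\frac{1+\kappa}{\kappa}\ln\frac{1+\kappa}{1+\kappa\beta}.
\]
None of these depends on $N$, while $\varepsilon,\zeta\to0$. As $\beta\to1$, the ratio of each loss to $\Gamma$ tends to $1/\pi$, which ranges over $(1,1+\kappa]$.
\end{IEEEproof}

\begin{prop}
Let $T$ be $1$ or $2$ with equal probability. There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and any $\kappa$, every symmetric NE has $1-R\ge\Gamma+c/\sqrt N$. Hence the order $\sqrt\eta$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:design} is best possible.
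\end{prop}
\begin{IEEEproof}
Expanding the square and using \eqref{eq:cov} gives
\[
\mu(1-\Gamma-R)=\av{(A-\rho)^2}+\E\int_Z^\infty\F^2 .
\]
Let $X=\sum_iQ_i\one\{\rho_i>3/4\}$. Here $A_i\in\{0,\frac12,1\}$, so
\[
\bigl|\one\{\rho_i>3/4\}-\one\{A_i=1\}\bigr|\le16(A_i-\rho_i)^2 .
\]
By \eqref{eq:cov}, $\sum_iQ_i\int_0^1\one\{A_i=1\}=\min\{1,Z\}$. Since $\mu=3/2$, it follows that $\E|X-1|\le24(1-\Gamma-R)$.

We may assume $\E|X-1|\le0.1$ and $N\ge4$. By Lemma~\ref{lem:global}(a), the common payoff $v$ satisfies $1.2\le Nv\le1.5$. The terms of $X/v$ are independent and identically distributed in $\{0\}\cup[1,4/3)$. If $p$ is the probability of a nonzero term, then $1.2p\le\E X\le2p$, so $0.45\le p\le11/12$. Each term thus has variance at least $p(1-p)>1/14$.

By the Berry--Esseen theorem, for an absolute $c'>0$ and all large $N$, we have $|X-1|\ge c'v\sqrt N$ with probability at least $1/2$. This proves the first claim. For the second, take $\kappa=1/N$; a symmetric NE exists by Proposition~\ref{prop:exist}.
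\end{IEEEproof}

\subsection{Micro-level Performance}

Let $T$ be uniform on $[0,1]$, so that $\Gamma=1/3$. The best forecast in the formula for $Q_i^*$ is $Z=2/3$, which gives $R=16/27$. In equilibrium, $R\to2/3$ as $N\to\infty$ and $\kappa\to0$.

The gain comes from identical users making different choices. Here $\F(Y)$ has density $2\rho$ on $[0,1]$. By Theorems~\ref{thm:share} and~\ref{thm:law}, along any sequence of equilibria in this limit, the expected fraction of users who declare more than $s\mu/N$ tends to $s^{-2}$ for each $s\ge1$. A quarter of the users ask for more than twice their share, although all but a vanishing fraction receive $(1+o(1))\mu/N$ on average.

This distribution also shows why mixed equilibria must be covered. Take $N=2$ and write $G(m)=g(0,m)$. A user who declares the other's demand divided by $1+\kappa$ is served first. So a pure NE satisfies
\[
\frac{G(Q_{3-i})}{1+\kappa}\le v_i\le G(Q_i),\qquad v_1+v_2=G(Q_1+Q_2)\ge\frac{2\mu}{3}.
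\]
If pure NE existed for arbitrarily small $\kappa$, a limit point of the demands, truncated at $1$, would give $2G(Q)=G(2Q)>0$ for some $Q$. This is impossible, since $G$ is strictly concave on $[0,1]$ and constant beyond it. Hence this game has no pure NE for small $\kappa$.

\section{Conclusion}

We studied the ITF demand game when risk-neutral users declare their demands before a bounded random quota is revealed. The Gini coefficient of the quota is a loss of fill rate that no scheme can avoid. With known QoS and small shares, every equilibrium stays within the sharp factor $1+\kappa$ of that loss, up to an error of the optimal order $\sqrt\eta$. The same coefficient governs social welfare.

The constant $22$ has not been optimized, so the bounds for mixed equilibria are informative only in large populations. We also assumed known contributions and costs, and users who always value more service. Private consumption limits and risk aversion remain open.

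\begin{thebibliography}{99}
\bibitem{lt} T. Luo and C.-K. Tham, ``Fairness and social welfare in incentivizing participatory sensing,'' in \emph{Proc. IEEE SECON}, 2012; arXiv:1411.5795.
\bibitem{tl} C.-K. Tham and T. Luo, ``Fairness and social welfare in service allocation schemes for participatory sensing,'' \emph{Computer Networks}, vol.~73, 2014.
\bibitem{bt} S. J. Brams and A. D. Taylor, ``Divide the dollar: Three solutions and extensions,'' \emph{Theory and Decision}, vol.~37, 1994.
\bibitem{lee} D.-S. Lee, ``A resource allocation game and its equilibrium strategies,'' arXiv:2605.09988, 2026.
\bibitem{rs} A. Rapoport and R. Suleiman, ``Equilibrium solutions for resource dilemmas,'' \emph{Group Decision and Negotiation}, vol.~1, 1992.
\bibitem{cw} H.-P. Chao and R. Wilson, ``Priority service: Pricing, investment, and market organization,'' \emph{American Economic Review}, vol.~77, 1987.
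\bibitem{prescott} E. C. Prescott, ``Efficiency of the natural rate,'' \emph{Journal of Political Economy}, vol.~83, 1975.
\bibitem{dana} J. D. Dana, Jr., ``Equilibrium price dispersion under demand uncertainty: The roles of costly capacity and market structure,'' \emph{RAND Journal of Economics}, vol.~30, 1999.
\bibitem{kalai} E. Kalai, ``Large robust games,'' \emph{Econometrica}, vol.~72, 2004.
\bibitem{mnr} V. Manshadi, R. Niazadeh, and S. Rodilitz, ``Fair dynamic rationing,'' arXiv:2102.01240, 2021.
\bibitem{ssi} R. Salamat, S. R. Sinclair, and S. M. R. Iravani, ``Incentive compatible mechanisms for sequential fair resource allocation with private demands,'' arXiv:2611.26800, 2026.
\bibitem{gl} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, 1952.
\end{thebibliography}
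\end{document}
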